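# Convergence Rate of the DIRECT Algorithm on Convex Functions and Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brise and Gärtner showed that, in fixed dimension $d$, DIRECT minimizes a Lipschitz function up to error $\delta$ with $O(\delta^{-2d})$ evaluations. They suggested that easily checked conditions on the function might give much faster convergence. We determine the worst case, up to constant factors, under two such conditions. For $d\ge2$, convex functions require $\Theta(\delta^{-(2d-2)})$ evaluations, quadratics $\Theta(\delta^{-(2d-2)}\log^2\frac1\delta)$, and polynomials of fixed degree $D\ge3$ require $\Theta(\delta^{-2d+2/(D-1)})$. The results concern DIRECT with at most one subdivision per size and round, any balance parameter $\varepsilon\in[0,1]$, and accuracies $\delta\ge\varepsilon|f_{\min}|$. For the sampling distance from the minimizer, the order $\delta^{-2d}$ is already attained on convex functions.

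## 1 Introduction

DIRECT [9] is a global optimization method that needs neither derivatives nor a Lipschitz constant. The analysis of Brise and Gärtner [3] rests on two estimates: $O(\delta^{-d})$ rounds suffice, and $k$ rounds cost $O(k^2)$ evaluations. One might expect both to be far too pessimistic for simple functions. We show that the second remains tight, and that the first improves by at most one in the exponent. With the conventions of Section 2, the worst-case orders are as follows.

| 1-Lipschitz functions with $\varepsilon\lvert f_{\min}\rvert\le\delta$ | rounds | evaluations |
|---|---|---|
| convex, $d=1$ | $\delta^{-1/2}$ | $\delta^{-1}$ |
| convex, $d\ge2$ | $\delta^{-(d-1)}$ | $\delta^{-(2d-2)}$ |
| degree at most 2, $d\ge2$ | $\delta^{-(d-1)}\log\frac1\delta$ | $\delta^{-(2d-2)}\log^2\frac1\delta$ |
| degree at most $D$, $D\ge3$, $d\ge2$ | $\delta^{-d+1/(D-1)}$ | $\delta^{-2d+2/(D-1)}$ |

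A uniform grid needs $O(\delta^{-d})$ evaluations. In the worst case, DIRECT therefore loses against the grid on quadratics for $d\ge2$, and on convex functions for $d\ge3$.

## 2 Basics & DIRECT Algorithm

We minimize $f$ over $\Delta_d=[0,1]^d$. The minimum is $f_{\min}$, and the best value sampled after $k$ rounds is $f^{(k)}_{\min}$. Hidden constants may depend on $d$ and on the degree $D$.

DIRECT maintains a partition of $\Delta_d$ into rectangles, starting with $\Delta_d$ itself. Each rectangle $R$ is evaluated at its center $c_R$, and we write $f(R)=f(c_R)$. A rectangle of *level* $\ell$ and *stage* $p\in\{0,\dots,d-1\}$ has $p$ sides of length $3^{-\ell-1}$ and $d-p$ long sides of length $3^{-\ell}$. Its *size* is

$$\sigma(R)=\frac{\operatorname{diam}(R)}{2\sqrt d}=\frac{3^{-\ell}}2\sqrt{1-\frac{8p}{9d}}.$$

The factor $\sqrt d$ does not affect the algorithm. It makes the size of a cube equal to half its side length.

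To subdivide $R$, we evaluate $c_R\pm3^{-\ell-1}e_i$ for each long direction $i$. We sort these directions by the better of their two values, best first. We trisect $R$ along the first direction, the middle third along the second, and so on. The *children* of $R$ are thus two rectangles of each stage $p+1,\dots,d-1$ and three cubes of level $\ell+1$.

**Definition 2.1** ([9]). *The* gain *of $R$ at slope $K$ is $G_K(R)=K\sigma(R)-f(R)$. A rectangle $R$ is* potentially optimal *in round $k+1$ if, for some $K>0$,*

*(i) $R$ maximizes $G_K$ over the current partition, and*

*(ii) $-G_K(R)\le f^{(k)}_{\min}-\varepsilon|f^{(k)}_{\min}|$.*

The *balance parameter* $\varepsilon\in[0,1]$ is fixed. In each round we subdivide one potentially optimal rectangle of every size for which there is one. Ties, here and in the order of directions, are broken arbitrarily.

Taking one rectangle per size is a common rule [6, 8, 12] and is implicit in [3, Lemma 4.2]. The original algorithm subdivides all tied rectangles. The two versions agree if $f$ is *tie-free*, meaning injective on the rational points of $(0,1)^d$. Multiplying $f$ by a positive number changes none of the rules.

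We think of the run as continuing forever, and "rectangle" means one that occurs at some time. It is *present* if it belongs to the current partition. It is *pending* if it has not been subdivided, whether or not it has been created.

**Observation 2.2.**

*(a) The first $k$ rounds use $O(k^2)$ evaluations.*

*(b) There are $O(s^{-d})$ rectangles of size at least $s$, and all are subdivided within $O(s^{-d})$ rounds. Every triadic subcube of $\Delta_d$ occurs.*

*(c) A rectangle is not potentially optimal if it is* dominated*, that is, if a present rectangle has at least its size and at most its value, with one inequality strict.*

*(d) If all sampled values are positive and a present rectangle has $G_K\ge0$, then the round subdivides a maximizer of $G_K$.*

Parts (a) and (b) are the two estimates of [3]. Only $O(k)$ sizes occur in round $k$, rectangles of equal size have disjoint interiors, and every round subdivides a largest rectangle. Parts (c) and (d) follow from the definition.

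## 3 Related Work

The closest work is [3]. Its Theorem 4.5 also asserts a matching lower bound for the sampling distance on arbitrary functions, but the accompanying sketch does not count evaluations.

Finkel and Kelley [5] prove subsequential convergence of DIRECT to stationary points. Munos [10] analyzes related algorithms by counting nearly optimal cells, and Al-Dujaili, Suresh, and Sundararajan [1] give a finite-time framework of this kind that includes DIRECT. Our upper bounds use the same counting idea. We are not aware of earlier matching bounds for the classes considered here.

The effects that we exploit have been observed in experiments. Jones and Martins [8] discuss slow refinement on simple functions. Sergeyev and Kvasov [11] report stagnation near a local minimum, which they counter by adding a constant to the objective.

Our main tool treats the rounds of DIRECT as convex hull peeling. That one peeling step makes progress in all directions at once is used by Har-Peled and Lidický [7]. Comparison with smooth barriers appears in the work of Calder and Smart [4].

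## 4 Convergence Results

In this section $f$ is 1-Lipschitz, $0<\delta\le\frac12$, and $\varepsilon|f_{\min}|\le\delta$. The last assumption says that we do not ask for more accuracy than the balance parameter is set to resolve. Put $g=f-f_{\min}$. We count the rounds that start with error greater than $\delta$.

**Lemma 4.1.** *In such a round, for every present rectangle $P$, some rectangle $R$ is subdivided with*

$$\sigma(R)\ge\frac{\sigma(P)}2\qquad\text{and}\qquad\frac{g(R)}{\sigma(R)}\le2\,\frac{g(P)}{\sigma(P)}.$$

*Proof.* Let $K=2g(P)/\sigma(P)$. Every maximizer $R$ of $G_K$ satisfies $K\sigma(R)-g(R)\ge g(P)>\delta$, which gives both inequalities. Condition (ii) holds because $t-\varepsilon|t|$ is nondecreasing in $t$, so that

$$-G_K(R)<f_{\min}-\delta\le f_{\min}-\varepsilon|f_{\min}|\le f^{(k)}_{\min}-\varepsilon|f^{(k)}_{\min}|.\qquad\square$$

**Theorem 4.2.** *If $f$ is convex, error $\delta$ is reached in $O(\delta^{-(d-1)})$ rounds for $d\ge2$, and in $O(\delta^{-1/2})$ rounds for $d=1$.*

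*Proof.* Let $x^*$ be a minimizer and $S_t=\{x\in\Delta_d:g(x)\le t\}$. Take a largest ball in $S_{\delta/2}$, with center $x_0$ and radius $r$. Shrinking $\Delta_d$ towards $x^*$ shows that $r\ge\delta/(4\sqrt d)$.

For $t\ge\delta/2$, convexity gives $S_t-x^*\subseteq\frac{2t}\delta(S_{\delta/2}-x^*)$, so $S_t$ has inradius at most $2tr/\delta$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $S_t$ is at most $2d$. Hence $\operatorname{vol}S_t=O(\min\{1,tr/\delta\})$.

Apply Lemma 4.1 to a present rectangle $P$ containing $x_0$. Since $g(P)>\delta$, its center is outside the ball, and $\sigma(P)>r/\sqrt d$. Moreover $\delta<g(P)\le\delta/2+\sqrt d\,\sigma(P)$, which implies $g(P)\le2\sqrt d\,\sigma(P)$. The round therefore subdivides a rectangle of size $\sigma\ge r/(2\sqrt d)$ that lies in $S_t$, where $t=5\sqrt d\,\sigma>\delta$.

Comparing volumes and summing over sizes, the number of these rectangles is

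$$O\Big(\sum_{\sigma\ge r/(2\sqrt d)}\min\{1,r\sigma/\delta\}\,\sigma^{-d}\Big).$$

For $d\ge2$ this is $O(r^{2-d}/\delta)=O(\delta^{1-d})$. For $d=1$, the inequality $\min\{1,y\}\le\sqrt y$ gives $O(\delta^{-1/2})$. □

For polynomials of degree at most $D\ge2$, the relevant quantity is

$$V(s)=\operatorname{area}\{x\in[0,1]^2:x_1^{D-1}x_2\le s\}=\int_0^1\min\{1,(s/y)^{1/(D-1)}\}\,dy.$$

The function $V(s)$ is nondecreasing and $V(s)/s$ is nonincreasing. As $s\to0$, we have $V(s)=\Theta(s\log\frac1s)$ for $D=2$ and $V(s)=\Theta(s^{1/(D-1)})$ for $D\ge3$.

We use the Remez inequality [2, Section 5.1] in the following form. If $\psi$ is a univariate polynomial of degree at most $j$, and $E$ is a subset of positive measure of an interval $I$, then $\max_I|\psi|\le(4|I|/|E|)^j\sup_E|\psi|$.

**Lemma 4.3.** *Let $d\ge2$, let $g$ have degree at most $D$, and suppose that $\mu=|\nabla g(x^*)|>0$ at a minimizer $x^*$. Then $\operatorname{vol}\{x\in\Delta_d:g(x)\le\mu s\}=O(V(s))$.*

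*Proof.* For a unit vector $u$ write $g(x^*+ru)=r\psi_u(r)$. Then $\psi_u$ has degree at most $D-1$, and $|\psi_u(0)|=\mu y(u)$, where $y(u)$ is the absolute value of the component of $u$ along the gradient.

Fix $\varrho\le\sqrt d$. By the Remez inequality on $[0,\varrho]$, the set of $r\in[\varrho/2,\varrho]$ with $|g(x^*+ru)|\le\mu s$ has measure at most

$$4\varrho\min\Big\{1,\Big(\frac{2s}{\varrho\,y(u)}\Big)^{1/(D-1)}\Big\}.$$

The directions with $y(u)\le y$ have spherical measure $O(y)$. So the shell with radii $\varrho/2$ and $\varrho$ contributes volume $O(\varrho^dV(2s/\varrho))=O(\varrho^{d-1}V(s))$. The sum over $\varrho=2^{-i}\sqrt d$ converges because $d\ge2$. □

**Theorem 4.4.** *If $d\ge2$ and $f$ is a polynomial of degree at most $D$, error $\delta$ is reached in $O(V(\delta)\delta^{-d})$ rounds.*

*Proof.* By equivalence of norms on polynomials of bounded degree, the second derivatives of $g$ are $O(1)$ on $\Delta_d$. Let $\mu=|\nabla g(x^*)|\le1$, and apply Lemma 4.1 to a rectangle containing $x^*$. By Taylor's theorem, the round subdivides a rectangle $R$ of size $\sigma$ with

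$$\delta<g(R)=O((\mu+\sigma)\sigma).$$

If $\sigma\ge\mu$, then $\sigma=\Omega(\sqrt\delta)$. There are only $O(\delta^{-d/2})=O(V(\delta)\delta^{-d})$ such rectangles.

If $\sigma<\mu$, then $\sigma=\Omega(\delta)$. Since $g\ge0$, every $x\in R$ satisfies

$$g(x)\le g(x)+g(2c_R-x)\le2g(R)+O(\sigma^2)=O(\mu\sigma).$$

By Lemma 4.3 there are $O(V(\sigma)\sigma^{-d})$ such rectangles of size $\sigma$. Since $V(\sigma)/\sigma$ is nonincreasing, the sum over sizes is $O(V(\delta)\delta^{-d})$. □

## 5 Lower Bounds

Each of our examples has a negative minimum, while DIRECT sees only positive values for $T$ rounds. The main difficulty is to show that these rounds cost $\Omega(T^2)$ evaluations.

### 5.1 Peeling at a Corner

Let $a=(1,\theta,\dots,\theta^{d-1})$ with $\theta=2^{1/d}$. Liouville's argument gives

$$|a\cdot v|\ge(2\|v\|_1)^{1-d}\qquad\text{for all }v\in\mathbb Z^d\setminus\{0\}.\tag{1}$$

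Indeed, the field norm of $a\cdot v$ in $\mathbb Q(\theta)$ is a nonzero integer, and each of its other $d-1$ factors has modulus at most $2\|v\|_1$.

Let $Q=[0,3^{-m}]^d$, and let $z$ be either $0$ or $3^{-n}e_1$ with $n>m$. Call a rectangle *inner* if it lies in $Q$ and its center exceeds $z$ in every coordinate. The parent of an inner rectangle other than $Q$ is inner.

**Lemma 5.1.** *For every $B\ge2$ there is a constant $C$ with the following property. Let $M\ge C$ and $\lambda>0$, with $3^m\le M^B$, and $3^n\le M^B$ if $z\ne0$. Suppose that $f=\lambda F$ at the centers of inner rectangles, where $F\in C^1(Q)$ has all partial derivatives in $[1/B,B]$ and*

$$|F(x)-a\cdot(x-z)|\le M^B|x-z|^2.$$

*Call a round* good *if*

- *at its start $Q$ has been created and all sampled values are positive, and*
- *every rectangle with $f(R)<\lambda M\sigma(R)$ that it subdivides is inner.*

*Then, once $CM^d$ good rounds have taken place, DIRECT has made $\Omega(M^{2d})$ evaluations. The constants depend only on $B$ and $d$.*

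*Proof.* Scale so that $\lambda=1$, and call $f(R)/\sigma(R)$ the *ratio* of $R$. Since $F(z)=0$, inner rectangles satisfy

$$\|c_R-z\|_1/B\le f(R)\le B\|c_R-z\|_1.\tag{2}$$

Passing from an inner rectangle of level $\ell$ to an inner child changes the value by at most $B3^{-\ell-1}$ and decreases the size by at least $\frac2{9d}3^{-\ell}$. For $K\ge K_0:=2dB$, the gain $G_K$ therefore does not increase. Applying Observation 2.2(d) to the present ancestor of a pending rectangle, we obtain:

> (∗) Let $K_0\le K\le M$ and $u>0$. If some pending inner rectangle has $G_K>u$, then a good round subdivides an inner rectangle with $G_K>u$.

Note that each good round does this for all $K$ simultaneously.

We make two passes, first with $(q,N)=(1,M)$ and then with $(q,N)=(d,M/8)$. Within a pass, say that *state $s$* holds if every pending inner rectangle satisfies

$$G_K(R)\le\exp(K^q-s)\qquad\text{for all }K\ge K_0.$$

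State $0$ holds because $G_K\le K/2$. Suppose that state $s$ holds and $s+1\le N^q/2$. For a given $K\ge K_0$ put $u=\exp(K^q-s-1)$, and let $\mathcal V_K$ be the set of pending inner rectangles with $G_K>u$. It is empty for $K>N$, since then $u\ge\exp(K^q/2)\ge K/2$. By (∗), state $s+1$ holds after $\max_K|\mathcal V_K|$ further good rounds.

To bound this number, let $K\le N$, $\Gamma=2K^{1-q}$, and $R\in\mathcal V_K$, of size $\sigma$. We have $u<G_K(R)\le eu$.

- Since $(K+\Gamma)^q=K^q+O(1)$, state $s$ at slope $K+\Gamma$ gives $\Gamma\sigma=O(u)$.
- If $K-\Gamma\ge K_0$, then $(K-\Gamma)^q\le K^q-2$ gives $G_K(R)-\Gamma\sigma\le u/e$, so $\Gamma\sigma\ge u/2$.
- Otherwise $K\le K_0+2$, hence $K=O(\Gamma)$, and $\sigma>u/K$ again gives $\Gamma\sigma=\Omega(u)$.

Thus $\sigma=\Theta(u/\Gamma)$. Only $O(1)$ sizes occur in $\mathcal V_K$, and all ratios lie in an interval $[K-O(\Gamma),K)$. Fix one such size, of level $\ell$. The corresponding centers are distinct points of $\omega\mathbb Z^d$, where $\omega=3^{-\ell-1}/2$ and $\omega<\sigma\le3\omega$. By (2) they are within distance $O(K\omega)$ of $z$.

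*First pass.* These centers lie on $O(M^{d-1})$ lattice lines parallel to $e_1$. Along such a line, $F$ increases by at least $\omega/B$ per step. As $\Gamma=2$, each line contributes $O(1)$ rectangles. Hence $|\mathcal V_K|=O(M^{d-1})$, and state $\lfloor M/2\rfloor$ is reached in $O(M^d)$ good rounds.

In either pass, state $\lfloor N^q/2\rfloor$ at slope $N/4$ implies, for large $M$, that

$$\text{every pending inner rectangle of ratio at most }N/8\text{ has size at most }\exp(-N^q/4).\tag{3}$$

*Second pass.* By (3) for the first pass, all members of $\mathcal V_K$ now have size at most $e^{-M/4}$. In particular $z\in\omega\mathbb Z^d$. Write $c_R=z+\omega v$ with $v\in\mathbb Z^d$ and $\|v\|_1=O(K)$. Then

$$f(R)/\omega=a\cdot v+O(M^{B+2}e^{-M/4}).$$

So the numbers $a\cdot v$ lie in an interval of length $O(K^{1-d})$. By (1) they are $\Omega(K^{1-d})$ apart. Hence $|\mathcal V_K|=O(1)$, and state $\lfloor N^d/2\rfloor$ is reached in another $O(M^d)$ good rounds.

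Now (3) shows that, for a constant $c>0$, all inner cubes of ratio at most $M/64$ and level at most $cM^d$ have been subdivided. On each level $\ell\ge(B+1)\log_3M$ there are $\Omega(M^d)$ inner cubes with such a ratio: by (2), we may take $z+3^{-\ell}(v+\Delta_d)$ with nonnegative integers $v_i$ up to a small constant times $M$. This gives $\Omega(M^{2d})$ subdivisions. □

### 5.2 Convex Functions

From now on $w=3^{-n}$, with $n$ sufficiently large. Our first example settles the sampling distance, and also the error in function value for $d\le2$.

**Lemma 5.2.** *For every $d\ge1$ there is a tie-free convex $O(1)$-Lipschitz function with a unique minimizer and $f_{\min}=-\Theta(w^2)$, on which the first $\Omega(w^{-2d})$ samples have positive values and distance at least $w/4$ from the minimizer.*

*Proof.* Let $Q=\Delta_d$ and $z=we_1$. Choose a transcendental $\lambda\in[\frac w{40d},\frac w{20d}]$ and put

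$$f(x)=\lambda\,a\cdot(x-z)+\max\{0,\tfrac34w-x_1\}.$$

The unique minimizer is $\frac34we_1$, with value $-\lambda w/4$. By (1) and the choice of $\lambda$, the function is tie-free.

Inner rectangles have values in $(0,w/10]$. Until a non-inner cube of level $n$ is subdivided, every present non-inner rectangle has first side $[0,w]$, value at least $w/5$, and size at most $3w/2$. Hence the non-inner cubes of level $n$ are dominated as long as an inner cube of level $n$ is pending. There are at least $w^{-d}/2$ of the latter, and a round subdivides at most one.

For $\lfloor w^{-d}/2\rfloor$ rounds, all samples therefore have positive values and satisfy $x_1=w/2$ or $x_1>w$. If $M\le1/w$, all these rounds are good, because $\lambda M\le1/20<2/15$. Apply Lemma 5.1 with $B=2$, $F(x)=a\cdot(x-z)$, and $M$ a small constant times $1/w$. □

For $d\ge3$ we need a function that is nearly constant along a hyperplane, and Lemma 5.1 does not apply. We show instead that rectangles on many levels are subdivided in a common rhythm.

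**Lemma 5.3.** *For $d\ge3$ there is a piecewise linear convex $O(1)$-Lipschitz function with $f_{\min}=-w/5$, on which the first $\Omega(w^{-(2d-2)})$ sampled values are positive, however ties are broken.*

*Proof.* Put $b_p=\sqrt{9-8p/d}$ and $b=b_{d-1}$, so that $b_{d-2}>b>b_d=1$. Fix a number $\xi=1-3^{-i}/2$ so close to $1$ that $\chi=1/(3\xi-2)$ satisfies

$$1+\chi(b-1)<b_{d-2}\qquad\text{and}\qquad\chi(3-b)<2.\tag{4}$$

With $\zeta=(1+w)/2$, let $f(x)=\phi(x_1)+h(x_2)$, where

$$\phi(t)=\max\{\zeta-t,\;4(t-\zeta)-w\},\qquad h(t)=\tfrac w2(b-1)\chi\max\{0,3t-2\}.$$

Then $f_{\min}=-w/5$ and $\phi(\frac12)=w/2$. Moreover $\phi(t)\ge|t-\frac12|$ whenever $|t-\frac12|\ge w$. Call $R$ *low*, *neutral*, or *high* if $f(R)$ is less than, equal to, or greater than $\sigma(R)$.

*Step 1: the rectangles.* A rectangle is *central* if its level is less than $n$ and its center has $x_1=\frac12$. By induction its first side is long and is cut last: both samples along $e_1$ are worse than the center, while every other direction has a sample that is not. Its two children centered off the hyperplane $x_1=\frac12$ are therefore cubes, and they are high. If their level is less than $n$, all their descendants are high as well and have values above $w/2$.

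The smallest central size is $bw/2$. By (4), all larger central rectangles are low. Those of size $bw/2$ are low, neutral, or high according to whether their center has $x_2<\xi$, $x_2=\xi$, or $x_2>\xi$.

A central cube of level $n-1$ centered at $x_2\ge\xi$ is cut along $e_2$ first. Since $d\ge3$, its children of size $bw/2$ keep the coordinate $x_2$. Consequently there are at least $3^{(n-1)(d-2)}$ neutral central rectangles, and $\Omega(w^{1-d})$ high ones.

Cubes of level $n$ centered on the hyperplane are high if $x_2>\frac23$. We call the other $\frac23w^{1-d}$ of them *base cubes*. On these, $f(x)=\zeta-x_1$.

A *face rectangle* lies in a base cube and touches the hyperplane $x_1=\zeta$. It has *depth* $j\ge n$ if its first side has length $3^{-j}$, and *type* $p\in\{1,\dots,d\}$ if $p$ of its sides have that length. The subdivision rule gives the following.

- A face cube (type $d$) is cut along $e_1$ first. It has one face child, of type $1$ and depth $j+1$. Its other children are high and have greater values.
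- A face rectangle of type $p<d$ has only face children of the same depth: two of each type $p+1,\dots,d-1$ and three cubes.

A face rectangle has value $3^{-j}/2$ and size $b_p3^{-j}/2$. It is thus neutral if it is a cube and low otherwise. On the next depth, a face cube has $\nu=3^{d-2}$ low descendants and $3^{d-1}$ face cubes as descendants.

*Step 2: high rectangles wait.* Suppose that no high rectangle of size at most $w/2$ has been subdivided. Then every present rectangle is central, a face rectangle, or high, and all values are positive. The least value is attained by a rectangle $Z$ that is not high, and $f(Z)\le w/2$. Indeed, we may take a deepest face rectangle, or the rectangle at the center of $\Delta_d$ if there is none.

Let $R$ be present and not low, and let $A$ be present, not high, and at least as large as $R$. Then

$$\begin{aligned}G_K(R)&\le(K-1)f(R)\le(K-1)f(Z)\le G_K(Z)&&\text{for }K<1,\\G_K(R)&\le(K-1)\sigma(R)\le(K-1)\sigma(A)\le G_K(A)&&\text{for }K\ge1.\end{aligned}$$

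Both chains contain a strict inequality if $R$ is high. The same holds if $R$ is neutral and central and $A$ is low. In these cases $R$ is not potentially optimal.

In particular, our supposition persists as long as a low central rectangle or a base cube is present. This will be so in all rounds considered below.

Let $t_0$ be the first round that starts without a low central rectangle. All proper ancestors of central rectangles and base cubes are low and central. So at that time all central rectangles and base cubes have been created. By the inequalities above, all neutral and high central rectangles are still present. They have equal size, so each later round removes at most one.

*Step 3: reaching a quiet round.* Call a round *quiet* if it starts without any low rectangle. Consider a round that is not quiet and in which a low or neutral central rectangle is present.

A face cube cannot maximize $G_K$ for $K>1$, because of that central rectangle, or for $K=1$, because of a low rectangle. For $K<1$, it is beaten by every deeper face rectangle and every low face rectangle of its own depth. By induction over these rounds, a face cube is subdivided only if it has the greatest present depth and no low face rectangle is present. Hence at most one cube of each depth is subdivided, and all present low face rectangles descend from the most recent one.

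From $t_0$ on, such a round subdivides no face cube. It does subdivide a low face rectangle, by Observation 2.2(d) with $K=1$. There are more than $\nu$ neutral central rectangles, so a quiet round occurs no later than round $t_0+\nu$. At its start, at most one base cube has been subdivided, and the depths of the present face cubes form an interval $n,\dots,J$.

*Step 4: the rhythm.* In a quiet round every present face cube maximizes $G_1$, with gain $0$. Exactly one of each depth $n,\dots,J$ is subdivided. This creates one rectangle of type $1$ on each depth $n+1,\dots,J+1$.

We claim that in each of the next $\nu$ rounds these depths carry identical multisets of low types, each loses one rectangle of the least type $p$, and no face cube is subdivided. We assume for now that a central rectangle is present throughout.

Suppose the multisets agree at the start of a round. At slope $1/b_p$ the face rectangles of type $p$ have gain $0$, and all other rectangles have negative gain. So one of type $p$ is subdivided on each of these depths. Face rectangles of other types and depth greater than $n$ are dominated.

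It remains to exclude the base cubes, whose gain is $\frac w2(K-1)$. For $K\le\chi$, a rectangle of type $p$ and depth $n+1$ has gain at least $\frac w6(Kb-1)$, which is greater by (4). For $K>\chi$, a central rectangle has gain at least $\frac w2(Kb-1-\chi(b-1))$, which is again greater. This proves the claim.

After these $\nu$ rounds there is another quiet round, with $J$ increased by one. The supplies of high central rectangles and of base cubes both last for $T=\Omega(w^{1-d})$ rounds after $t_0$. This period contains $\Omega(T)$ quiet rounds, and the $i$-th makes at least $i$ subdivisions. □

The exact ties in this example can be removed when the balance parameter is positive.

**Lemma 5.4.** *If $d\ge3$ and $\varepsilon>0$, the bound of Lemma 5.3 also holds for a tie-free convex $O(1)$-Lipschitz function with minimum $-\Theta(w)$.*

*Proof.* Put

$$\tilde f(x)=f(x)+\tau\big(h(x_2)+(\zeta-x_1)^2+\eta\,a\cdot x\big).$$

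Here $\eta>0$ is transcendental and small in terms of $n$, and $\tau>0$ is rational and small in terms of $n$ and $\varepsilon$. Since $f$ and $h$ take algebraic values at rational points, $\tilde f$ is tie-free. We follow the run on $\tilde f$, keeping the terminology defined by $f$.

Only finitely many partitions can occur in the $O(w^{-d})$ rounds in question. On a partition with positive values, condition (ii) bounds the admissible slopes away from zero. Failure to be potentially optimal is therefore preserved under small changes of the values, as are strict comparisons between directions. So every subdivision excluded above remains excluded, and a maximizer of the perturbed gain $\tilde G_1$ is low whenever a low rectangle is present.

We only have to check that the subdivisions required in Step 4 take place. For a required type $p\le d$ and depth $j$, let $y=3^{-j}/2$ and $K=(1+2\tau y)/b_p$. Rectangles with $G_{1/b_p}<0$ have $\tilde G_K<0$ for small $\tau$. If $p=d$, neutral central rectangles have $\tilde G_K\le\frac{\tau w}2(bw-(b-1))<0$. A face rectangle $R$ of type $p$ with $f(R)=y'$ has

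$$\tilde G_K(R)=\tau\big(y^2-(y-y')^2-\eta\,a\cdot c_R\big).$$

For small $\eta$, the maximum is positive and is attained on depth $j$. Observation 2.2(d) applies. □

### 5.3 Polynomials

**Lemma 5.5.** *For $d,D\ge2$ there is a tie-free $O(1)$-Lipschitz polynomial of degree $D$ with $f_{\min}=-\Theta(w)$, on which the first $\Omega(V(w)^2w^{-2d})$ sampled values are positive.*

*Proof.* Put $\gamma=3^{1-D}$, and let $\beta,\kappa>0$ be sufficiently small constants. Choose a transcendental $\lambda\in[\kappa w/2,\kappa w]$ and let

$$f(x)=\pi(x)+\lambda(a\cdot x-2x_1^2),\qquad\pi(x)=x_1^{D-1}x_2.$$

Then $|f-\pi|\le2d\lambda$ and $-2\lambda\le f_{\min}\le f(e_1)=-\lambda$. If two rational interior points have equal values, both summands of $f$ agree separately. The second determines $x_2,\dots,x_d$, and then the first determines $x_1$. So $f$ is tie-free.

A *target* is a cube of level $n$ in $[\frac13,1]\times[0,w]\times[0,1]^{d-2}$. Until a target is subdivided, every sample has $x_1\le\frac13$ or $\pi(x)\ge\gamma w/2\ge4\lambda$. In both cases

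$$f(x)\ge\tfrac13\big(\pi(x)+\lambda\|x\|_1\big)>0.\tag{5}$$

A target $R$ itself has $f(R)\ge\pi(c_R)/2\ge\gamma\sigma(R)/2$.

*Step 1: a value of at most $\gamma w/8$ is sampled before any target is created.* An *edge cube* is one that touches the set $x_1=x_2=0$. On level $\ell$ its center has $\pi=v_\ell:=(3^{-\ell}/2)^D$. Let $\ell^*$ be the largest level with $v_{\ell^*}>2d\lambda$. Then $\ell^*<n$, and edge cubes of level $\ell^*$ have value at most $(3^D+1)2d\lambda\le\gamma w/8$. It suffices to show that on each level $\ell\le\ell^*$ the first cube to be subdivided is an edge cube.

This is clear for level $0$. Assume it for some $\ell<\ell^*$, and put $v=v_{\ell+1}$. A difference of at least $2v$ in $\pi$ decides a comparison of values of $f$.

When an edge cube $E$ of level $\ell$ is subdivided, its best new sample has $\pi=3v$. This sample is the center of a stage $1$ child $S(E)$, which dominates all other children. Subdividing $S(E)$ samples a point with $\pi=v$, the center of an edge cube of level $\ell+1$.

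Suppose the first subdivided cube $R$ of level $\ell+1$ is not an edge cube, so that $\pi(c_R)\ge3v$. If some $S(E)$ was subdivided earlier, then $R$ is dominated by a rectangle whose center has $\pi=v$. Otherwise $R$ lies in no edge cube of level $\ell$, because $S(E)$ dominates its siblings. Then $\pi(c_R)\ge7v$. By the induction hypothesis some $S(E)$ is present, and it dominates $R$. Both cases are impossible.

*Step 2: no target is subdivided for $T=\Omega(V(w)w^{-d})$ rounds.* A *decoy* is a cube of level $n$ whose center satisfies $x_1,x_2\le\beta$ and $\pi\le\beta w$. Let $T$ be the number of decoys. They cover the set given by $w\le x_1,x_2\le\beta/2$ and $\pi\le2^{-D}\beta w$. Its volume is at least $(\beta/2)^2V(w)-2w=\Omega(V(w))$, so $T=\Omega(V(w)w^{-d})$.

Suppose that a target $R$ is present and a decoy is pending. Let $A$ be the present rectangle containing the decoy. At least $n$ rounds have passed, so $w/2\le\sigma(A)\le\beta$ by Observation 2.2(b). The center of $A$ is within $3\sigma(A)$ of that of the decoy in each coordinate, and $|\nabla\pi|=O(\beta)$ between them. Hence

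$$f(A)\le\beta w+O(\beta)\sigma(A)+2d\lambda\le\tfrac\gamma4\sigma(A).$$

For $K\ge\gamma/4$ this gives $G_K(A)>G_K(R)$. For $K<\gamma/4$ we have $G_K(R)<-\gamma w/8$, and $R$ is beaten by the rectangle centered at the sample from Step 1. So $R$ is not potentially optimal. Each round subdivides at most one decoy, which proves the claim.

*Step 3: counting good rounds.* Let $M=c'T^{1/d}$, with a constant $c'>0$ to be chosen. Since $V(w)/w\to\infty$ and $d\ge2$, we have $1/\lambda=o(M^2)$.

Let $z=0$ and $Q=[0,\rho]^d$, where $\rho$ is the largest power of $\frac13$ with $\rho^{D-1}\le\lambda$. On $Q$, the partial derivatives of $F=f/\lambda$ lie in $[\frac12,\max\{D,3\}]$, and $|F(x)-a\cdot x|\le(1/\lambda+2)|x|^2$. Also $1/\rho\le3/\lambda$. So the assumptions of Lemma 5.1 hold with $B=\max\{D,3\}$.

Call a rectangle *exceptional* if it is created within the first $T$ rounds, is not contained in $Q$, and has $f(R)<\lambda M\sigma(R)$. By (5), its center $x$ and size $\sigma$ satisfy

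$$\|x\|_1\le3M\sigma,\qquad\min\{x_1,x_2\}^D\le\pi(x)\le3\lambda M\sigma.$$

Put $y=M\sigma/\rho$. Since the rectangle is not contained in $Q$, we have $y\ge\frac16$. Since $\lambda<(3\rho)^{D-1}$, the second inequality gives $\min\{x_1,x_2\}=O(M\sigma y^{1/D-1})$.

The coordinates of centers of this size are positive multiples of a fixed number that is at least $\sigma/3$. There are therefore $O(M^dy^{1/D-1})$ exceptional rectangles of this size. Summing the geometric series gives $O(M^d)$ in total.

The present rectangle at the origin has value $O(\sigma^2+\lambda\sigma)$, where $\sigma$ is its size. Since $\lambda M\ge1/M$, Observation 2.2(b) shows that this is less than $\lambda M\sigma$ after $O(M^d)$ rounds. From then until $Q$ is created, every round subdivides an exceptional rectangle, by Observation 2.2(d) with $K=\lambda M$. Afterwards, each of the first $T$ rounds that subdivides no exceptional rectangle is good.

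Thus at least $T-O(M^d)$ of the first $T$ rounds are good, with a hidden constant independent of $c'$. For small $c'$, Lemma 5.1 gives $\Omega(T^2)$ evaluations in these rounds. □

### 5.4 The Exact Rates

We can now combine the two sections.

**Theorem 5.6.** *Fix $d$ and $\varepsilon\in[0,1]$, and let DIRECT subdivide at most one rectangle per size and round, with any way of breaking ties. Among 1-Lipschitz functions on $\Delta_d$ with $\varepsilon|f_{\min}|\le\delta$, the worst-case number of evaluations needed to reach error at most $\delta$ is, as $\delta\to0$,*

1. *$\Theta(\delta^{-\max\{d,\,2d-2\}})$ for convex functions;*
2. *$\Theta(\delta^{-(2d-2)}\log^2\frac1\delta)$ for polynomials of degree at most $2$, if $d\ge2$;*
3. *$\Theta(\delta^{-2d+2/(D-1)})$ for polynomials of degree at most $D$, if $d\ge2$ and $D\ge3$ is fixed.*

*The worst-case number of rounds has the order of the square root of these quantities. Except possibly in case 1 with $d\ge3$ and $\varepsilon=0$, the lower bounds are attained by tie-free functions, and so hold for the original algorithm as well.*

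*Proof.* The upper bounds follow from Theorems 4.2 and 4.4 and Observation 2.2(a).

For the lower bounds, use Lemma 5.2 for convex functions with $d\le2$, Lemmas 5.3 and 5.4 for $d\ge3$, and Lemma 5.5 for polynomials. Each family has a Lipschitz constant $L$ independent of $n$. Choose the largest $n$ with $|f_{\min}|\ge L\delta$, and multiply $f$ by $\delta/|f_{\min}|$. The result is 1-Lipschitz with minimum $-\delta$, so every positive value has error greater than $\delta$. We have $w=\Theta(\sqrt\delta)$ in Lemma 5.2 and $w=\Theta(\delta)$ otherwise.

The lower bounds on rounds follow from Observation 2.2(a). □

**Theorem 5.7.** *For the same algorithm and every fixed $d\ge1$, the worst-case number of evaluations needed to sample a point within distance $\delta$ of the minimizer is $\Theta(\delta^{-2d})$, even among tie-free convex 1-Lipschitz functions with a unique minimizer.*

*Proof.* The upper bound is that of [3], and follows from Observation 2.2(a) and (b). For the lower bound, rescale the function of Lemma 5.2 with $4\delta<w\le12\delta$. □

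## 6 Conclusion

For $d\ge2$, convexity lowers the exponent of [3] from $2d$ to $2d-2$, and it does not lower the exponent for the sampling distance at all. A bound on the degree helps less: cubics already have exponent $2d-1$, and the exponent tends to $2d$ as the degree grows.

These are worst-case statements in fixed dimension, and the hard functions depend on $\delta$. For $\varepsilon>0$ the constructions also use that the best sampled value approaches zero, where condition (ii) does not stop local refinement. For $\varepsilon=0$ they work with any additive constant.

We have not determined the rate for functions that are both convex and smooth, such as convex quadratics. We also leave open whether the convex example for $d\ge3$ can be made tie-free when $\varepsilon=0$.
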